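# WHICH GRAPHS REMOVE THE ROTATION FROM INSTRUMENTED PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent factors are usually determined only up to an invertible matrix. It has been proposed that computing the loadings with a graph convolutional network (GCN) removes this ambiguity. We determine exactly which graphs do so. Consider depth $L\ge2$, unrestricted hidden layers and an unknown monotone output activation. Generic nonlinear loadings are identified up to order and scale if and only if two nodes lie at distance $L$, or the distinct rows of $A+\mathbb I$ are linearly dependent, where $A$ is the adjacency matrix. On every other graph, including industry co-membership graphs, no loading matrix is identified. Identification is Lipschitz stable, uniformly over the width, weights and activations of the fitted network. We deduce a nonasymptotic bound for each loading column and asymptotic normality of each individual factor.

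## 1 INTRODUCTION

Instrumented principal component analysis (IPCA, Kelly et al. 2019) explains asset returns by latent factors whose loadings depend on observed instruments. Loadings $G$ and factors $f_t$ fit exactly as well as $GR$ and $R^{-1}f_t$. A single estimated factor therefore has no meaning until $R$ is fixed.

HeterIPCA (Anonymous, 2027) computes $G$ with a GCN. Its authors argue that a nonlinear map anchored to the instruments leaves no rotation to consider. If true, this would identify factors from the architecture, without the usual sparsity, orthogonality or independence restrictions. Their theorems, however, assume identification and treat the factors as data. Three difficulties remain:

1. A wide network may be able to reproduce $GR$. Identification must hold against **networks of every width**.
2. An estimator is never exact. Statistical use needs a **stability bound that survives the growth of the fitted network**.
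3. The factors are **latent**, so the number of unknowns grows with the number of dates.

Our contributions address them in turn:

1. We give a **necessary and sufficient condition on the graph and the depth** (Theorem 1). At depth two, it fails only for disjoint unions of cliques. The default graph of HeterIPCA is such a union, and it fails at every depth.
2. We prove **Lipschitz stability against all competing networks**. On graphs of bounded degree, the stability constant is of the order of the square root of the share of assets in components that meet the condition (Theorem 2).
3. We show that **least squares recovers the individual loading columns** with no rotation step (Theorem 3). A pairwise variant gives **asymptotically normal individual factors** (Theorem 4).

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 Rotation in Factor Models

IPCA, projected PCA (Fan et al., 2016) and the conditional autoencoder (Gu et al., 2021) determine a factor space. Individual factors can be identified through loading restrictions (Bai & Ng, 2013), independent non-Gaussian sources (Comon, 1994), or leptokurtic components (Rohe & Zeng, 2023). Our factors are a deterministic sequence and our loadings may be dense.

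### 2.2 Identifiability of Neural Networks

A linear output layer determines the last representation up to a linear map (Roeder et al., 2021; Lee & Kondor, 2026). This is the ambiguity we want to remove. For fully connected ReLU networks with input and hidden widths at least two, Grillo & Montúfar (2026) find an open set of parameters that are identifiable within their architecture.

Closest to our problem is the uniqueness of sums of index functions with unknown links. Yuan (2011) treats linear indices. Two recent preprints on Kolmogorov–Arnold networks (arXiv:2612.09318; arXiv:2612.38050) treat indices that are sums of univariate functions. These works decompose a single sum, whereas a factor model reveals a whole span. Our indices are sums of arbitrary functions of overlapping neighborhoods, and near the threshold they need not be additive in any pair of inputs. Our competing indices are only measurable.

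### 2.3 Peer Effects and Conjoint Measurement

Linear peer effects are not identified under interaction in groups (Manski, 1993), and intransitive triples can restore identification (Bramoullé et al., 2009). At depth two, Theorem 1 is a counterpart for factor rotation.

Our proof uses a quantitative form of the cancellation conditions of conjoint measurement (Scott, 1964; Krantz et al., 1971). The slope condition in it resembles the variability assumption of nonlinear ICA (Hyvärinen et al., 2019).

## 3 METHODOLOGY

### 3.1 Graph-Convolutional Loadings

Fix $K\ge2$, $L\ge2$ and an undirected graph on $n$ assets. Let $\hat A=\tilde D^{-1/2}(A+\mathbb I)\tilde D^{-1/2}$, where $\tilde D$ is the degree matrix of $A+\mathbb I$. Let $N_\rho(i)$ be the set of nodes within distance $\rho$ of $i$. The instrument matrix $Z\in\mathcal Z=(-1,1)^{n\times d}$ has rows $z_1,\dots,z_n$.

**Definition 1.** A *message* is a Borel map $u:\mathcal Z\to\mathbb R^n$ such that $u_j$ depends only on $(z_a)_{a\in N_{L-1}(j)}$. Its *index* is $s=\hat Au$. The class $\mathcal M_L$ consists of all maps $\sigma(s)$, where the *link* $\sigma:\mathbb R\to\mathbb R$ is nondecreasing and acts entrywise.

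The model is
$$r_t=G(Z_t)f_t+\epsilon_t,\qquad G=(g^1,\dots,g^K),\qquad g^k=\sigma_k(\hat Au^k)\in\mathcal M_L. \tag{1}$$
Write $U=(u^1,\dots,u^K)$ and $S=\hat AU$. Rows are denoted by $G_i$, $U_i$ and $S_i$.

The main example is the GCN of Kipf & Welling (2017), with $H^{(0)}=Z$ and
$$H^{(l)}=\phi(\hat AH^{(l-1)}W_l+\mathbf 1b_l^\top)\quad(1\le l<L),\qquad U=H^{(L-1)}W_L. \tag{2}$$
Its output bias is absorbed into the links. Definition 1 also admits attention, skip connections and node-specific parameters in the hidden layers. It is the natural infinite-width class: ReLU networks (2), given a nodewise input layer and node-specific biases, approximate every message that is continuous on the closed cube (Appendix A.1.3).

### 3.2 Parameter Estimation

Let $\mathcal F$ be a set of loading matrices with columns in $\mathcal M_L$ and rows of norm at most $M$. The *least squares estimator* $\hat G$ solves
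$$\min_{\tilde G\in\mathcal F,\ |\tilde f_t|\le M}\ \sum_{t=1}^T|r_t-\tilde G(Z_t)\tilde f_t|^2 . \tag{3}$$
The *pairwise estimator* eliminates the factors by fitting off-diagonal products, as in functional PCA (Yao et al., 2005):
$$\min_{\tilde G\in\mathcal F,\ 0\preceq\Sigma\preceq M^2\mathbb I}\ \sum_{t=1}^T\ \sum_{\operatorname{dist}(i,j)>2L}\big(r_{it}r_{jt}-\tilde G_i(Z_t)\Sigma\,\tilde G_j(Z_t)^\top\big)^2. \tag{4}$$
We assume that measurable minimizers exist.

### 3.3 Inference

At a date $0$ outside the training sample, regress $r_0$ on $\hat G_0=\hat G(Z_0)$. With $\hat\Lambda=\hat G_0^\top\hat G_0/n$ and residuals $\hat\epsilon_i$, set
$$\hat f_0=\hat\Lambda^{-1}\hat G_0^\top r_0/n,\qquad \hat V=\hat\Lambda^{-1}\big(\hat G_0^\top\operatorname{diag}(\hat\epsilon_i^2)\hat G_0/n\big)\hat\Lambda^{-1}. \tag{5}$$

## 4 MAIN THEORETICAL RESULTS

### 4.1 Identification of Individual Factors

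**Assumption 1.** The rows of $Z$ are independent, with densities at least $c_0>0$ on $(-1,1)^d$.

Put $\|g\|^2=n^{-1}\sum_i\mathbb E|g_i(Z)|^2$, for single columns and for matrices. For $c\in\mathbb R^K$, let $c_{(2)}$ be the second largest of $|c_1|,\dots,|c_K|$.

**Definition 2.** The *identification strength* of $G$ is
$$\kappa(G)=\inf\Big\{\frac{\|Gc-\tilde g\|}{c_{(2)}}:\ \tilde g\in\mathcal M_L,\ c_{(2)}>0\Big\}. \tag{6}$$

Suppose that $\kappa(G)>0$, that $R$ is invertible, and that the columns of $GR$ lie in $\mathcal M_L$. Then $R$ is *monomial*: it only reorders and rescales columns. The infimum in (6) runs over all messages and links, so it covers all widths, weights and hidden activations.

**Definition 3.** A graph is *$L$-separating* if two nodes are at distance exactly $L$, or if the distinct rows of $A+\mathbb I$ are linearly dependent.

**Definition 4.** The links $\sigma_1,\dots,\sigma_K$ are *admissible* if they are $C^1$ with positive derivatives, and all but at most one of them are affine on no interval.

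Tanh and softplus are admissible. If two links are affine, the sum of their columns lies in $\mathcal M_L$, and identification fails on every graph.

**Theorem 1.** *Let Assumption 1 hold.*

*(1) If the graph is not $L$-separating, then $\mathcal M_L$ is a vector space. For every $G$ and every invertible $R$, the pair $(GR,R^{-1}f_t)$ is another model of the form (1) with the same returns.*

*(2) If the graph is $L$-separating, then $\kappa(G)>0$ in each of the following cases.*

- *(a) The links are admissible, $d\ge2K$, and $U$ lies in an open dense subset of the messages that are $C^1$ on the closed cube.*
- *(b) The links are admissible, and $U$ is a network (2) with leaky ReLU $\phi$ and parameters outside a null set. Here $d$ and all hidden widths are at least $K$.*
- *(c) The links and $\phi$ are all ReLU, and the parameters lie in a nonempty open set. Here $d\ge K$ and all hidden widths are at least $K+1$.*

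The proof is in Appendix A.1. The idea is that changing $z_a$ moves the indices in $N_L(a)$ only through the messages in $N_{L-1}(a)$. If the first set is larger, all indices obey a linear relation. A monotone link then forbids certain patterns of increases and decreases, and every true mixture of columns displays one of them.

**Theorem 2.** *In case (b), almost every parameter has the following property. For each $\Delta$ there are $c_\Delta,C_\Delta>0$ such that, on every graph of maximum degree at most $\Delta$,*
$$c_\Delta\sqrt\pi\le\kappa(G)\le C_\Delta\sqrt\pi ,$$
*where $\pi$ is the share of nodes that lie in $L$-separating connected components. The constants depend on the network, $\Delta$ and $c_0$, but not on $n$.*

The proof is in Appendix A.2.

### 4.2 Nonasymptotic Bound of Parameter Estimation

**Assumption 2.** The $Z_t$ are independent copies of $Z$. The $\epsilon_{it}$ are centered and independent of each other and of the instruments. The $f_t$ are deterministic. The quantities $|G_i|$, $|f_t|$ and $|\epsilon_{it}|$ are at most $M$. Both $\Sigma_T=T^{-1}\sum_{t=1}^Tf_tf_t^\top$ and $n^{-1}\mathbb E\,G^\top G$ are at least $\lambda\mathbb I$, with $\lambda>0$.

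Let $\nu=\max_i|N_{2L}(i)|$ and $\varepsilon_{\mathcal F}=\inf_{\tilde G\in\mathcal F}\|\tilde G-G\|$. Let $\mathcal N$ be the size of a $1/(nT)$-net of $\mathcal F$ in the norm $\sup_{i,Z}|\tilde G_i(Z)|$. For $\zeta>0$, put
$$\delta^2=\varepsilon_{\mathcal F}^2+\frac{\nu\,(\log\mathcal N+\tau\log(nT)+\zeta)}{nT}, \tag{7}$$
where $\tau=T$ for estimator (3) and $\tau=1$ for estimator (4).

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\kappa=\kappa(G)>0$. For estimator (4), assume also $\nu/n\le\lambda^2/(10M^4)$. There are $c,C>0$, depending only on $K,M,\lambda$, with the following property. If $\delta\le c\kappa$, then with probability at least $1-e^{-\zeta}$ there is a monomial matrix $\Pi$ such that $\Pi$ and $\Pi^{-1}$ have norm at most $C$ and*
$$\|\hat G\Pi^{-1}-G\|\le C\delta/\kappa. \tag{8}$$

The proof is in Appendix A.3. For networks (2) with $Q$ bounded parameters and fixed Lipschitz activations, a parameter grid gives $\log\mathcal N=O(QL\log(QnT))$. Suppose such a class contains $G$, the degrees are bounded, and $\pi$ in Theorem 2 is bounded below. Then (4) estimates every column at rate $\sqrt{QL\log(QnT)/(nT)}$, even if the fitted network is wider than the true one.

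### 4.3 Asymptotic Normality of Inference

**Theorem 4.** *Use estimator (4) under Assumptions 1 and 2, with $K,M,\lambda$ fixed. Let date $0$ satisfy the same independence and boundedness conditions, with $\operatorname{Var}\epsilon_{i0}\ge\lambda$. Take $\zeta=\log n$, and suppose that $n\to\infty$, $\nu/n\to0$ and $n\delta^2/\kappa^2\to0$. Then, with $\Pi$ from Theorem 3,*
$$\sqrt n\,(\Pi\hat V\Pi^\top)^{-1/2}(\Pi\hat f_0-f_0)\xrightarrow{d}N(0,\mathbb I_K).$$
*Moreover, $\Pi\hat f_0$ is within $o_p(n^{-1/2})$ of the regression estimate that uses the true loadings.*

The proof is in Appendix A.4. In the example above, the rate condition is $T\gg QL\log(QnT)$.

### 4.4 Interpretability

Because $\Pi$ is monomial, each coordinate of $\hat f_0$ estimates a multiple of one true factor. The multiple is the same at all held-out dates. The usual $t$-ratio from (5) therefore tests whether that factor is zero.

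An intercept in $\mathcal M_L$ can be included as a column whose factor is constantly one. It may take the one affine link that Definition 4 allows. Abnormal returns are then separated from risk premia without requiring the intercept to be orthogonal to the loadings.

## 5 EXAMPLES

| Graph | Depths $L\ge2$ at which it is separating |
|---|---|
| Disjoint cliques | none |
| Clique on at least 3 nodes, minus one edge | $L=2$ |
| Star with at least 2 leaves | $L=2$ |
| Cycle on $n\ge4$ nodes | $L\le n/2$; all $L$ if $3\mid n$ |

The last row uses the eigenvalues $1+2\cos(2\pi j/n)$ of $A+\mathbb I$. The table shows that adding a layer, or an edge, can destroy identification.

HeterIPCA joins two firms exactly when they share an industry, so $\hat A$ averages within industries. A network (2) then gives every firm in an industry the same loading, a function of the industry mean of the instruments. Restricting competitors to the plain architecture (2) does not help. With ReLU links, every nonnegative mixture of columns is a uniform limit of such networks (Appendix A.1.3).

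## 6 CONCLUSION

Graph convolution with nonlinear monotone links generically identifies individual factors on $L$-separating graphs, and identifies none on other graphs. The identification is stable enough to support estimation and inference for each factor.

The statistical results concern global minimizers and bounded, independent data. We do not give numerical values of $\kappa$, which may be small. For the subclass (2) with shared biases, our condition is sufficient at every depth, but we prove it necessary only at depth two.

## A APPENDIX

### A.1 Proof of Theorem 1

Fix two distinct columns $k,m$. The *slope vector* of $x\in\mathbb R^K$ is $v(x)=(\sigma_k'(x_k),\sigma_m'(x_m))$. We use it only when the two links are $C^1$ near $x_k$ and $x_m$.

#### A.1.1 Cancellation

**Definition A1.** A *relation* consists of an open cube $\Omega$ and a finite nonempty list of triples $(i_\alpha,\beta_\alpha,Z^\alpha)$. Here $i_\alpha$ is a node, $\beta_\alpha\neq0$, and $Z^\alpha$ is a coordinate projection of $\Omega$ onto $\mathcal Z$. We require
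$$\sum_\alpha\beta_\alpha\,\tilde s_{i_\alpha}(Z^\alpha(\omega))=0\quad\text{for every index }\tilde s\text{ and every }\omega\in\Omega. \tag{9}$$
Let $\Theta(\omega)$ be the matrix with rows $\Theta_\alpha(\omega)=S_{i_\alpha}(Z^\alpha(\omega))$. The relation *certifies* $(k,m)$ if there are $\omega^0\in\Omega$ and vectors $w_\alpha=(p_\alpha,q_\alpha)\in\mathbb R^2$ such that:

- (i) near $\omega^0$, $\Theta$ is a $C^1$ submersion into an affine space whose directions include $pe_k^\top$ and $qe_m^\top$;
- (ii) $\beta_\alpha\,v(\Theta_\alpha(\omega^0))\cdot w_\alpha>0$ for all $\alpha$.

**Lemma A1.** *If a relation certifies $(k,m)$, there is $\kappa_0>0$ such that, for all $c\in\mathbb R^K$ and $\tilde g\in\mathcal M_L$,*
$$\sum_\alpha\mathbb E\,|(Gc-\tilde g)_{i_\alpha}|\ge\kappa_0\min(|c_k|,|c_m|).$$

*Proof.* By (i), there is a $C^1$ chart at $\omega^0$ in which $\Theta$ is an affine projection. Translations in this chart give a neighborhood $O$ of $\omega^0$, a number $\rho>0$, and $C^1$ embeddings $\psi_{x,y}:O\to\Omega$ for $|x|,|y|\le\rho$, such that
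$$\Theta\circ\psi_{x,y}=\Theta+x\,pe_k^\top+y\,qe_m^\top .$$
Their Jacobian determinants are uniformly bounded away from zero.

Let $\mu=\min(|c_k|,|c_m|)$, which we may assume positive. Take $\psi=\psi_{x,y}$ with $x=\rho\mu/c_k$ and $y=\rho\mu/c_m$. When $\omega$ is replaced by $\psi(\omega)$, only columns $k$ and $m$ of $\Theta$ move. By the mean value theorem, $(Gc)_{i_\alpha}(Z^\alpha(\omega))$ changes by
$$\rho\mu\,\big(p_\alpha\sigma_k'(\xi)+q_\alpha\sigma_m'(\xi')\big),$$
where $\xi,\xi'$ are close to $\Theta_{\alpha k}(\omega^0),\Theta_{\alpha m}(\omega^0)$. By (ii), we can shrink $O$ and $\rho$, independently of $c$, so that this change has the sign of $\beta_\alpha$ and size at least $\gamma\mu$, for a fixed $\gamma>0$.

Now let $\tilde g=\tilde\sigma(\tilde s)$. By (9), the changes in $\beta_\alpha\tilde s_{i_\alpha}(Z^\alpha(\omega))$ sum to zero, so one of them is nonpositive. Since $\tilde\sigma$ is nondecreasing, the corresponding change in $\beta_\alpha\tilde g_{i_\alpha}(Z^\alpha(\omega))$ is also nonpositive. With $E_\alpha=|(Gc-\tilde g)_{i_\alpha}|\circ Z^\alpha$, it follows that
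$$\gamma\mu\le\sum_\alpha\big(E_\alpha(\omega)+E_\alpha(\psi(\omega))\big)\qquad\text{for all }\omega\in O.$$
Integrating over $O$ and changing variables gives $\mu\le C\sum_\alpha\int_\Omega E_\alpha$, with $C$ independent of $c$ and $\tilde g$. Each $Z^\alpha$ is a coordinate projection and the density of $Z$ is bounded below, so the lemma follows. ∎

Thus $\kappa(G)>0$ once every pair of columns is certified.

#### A.1.2 Relations Supplied by the Graph

Call $i,j$ *twins* if $N_1(i)=N_1(j)$. Twins have equal rows, and equal columns, in $\hat A$. Choose one representative from each twin class. Their rows in $\hat A$ are dependent exactly when the distinct rows of $A+\mathbb I$ are. An $L$-separating graph falls into one of two cases.

**Relation R1: the representative rows are dependent.** Take a minimal dependent set $I$, and write $\sum_{i\in I}\beta_i\hat A_{i\cdot}=0$ with all $\beta_i\ne0$. Minimality gives $\{(\hat Ay)_I:y\in\mathbb R^n\}=\beta^\perp$. Any two of these rows are independent, since they are nonzero and have different supports. On $\Omega=\mathcal Z$ we have the relation
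$$\sum_{i\in I}\beta_i\tilde s_i(Z)=0 .$$

**Relation R2: the representative rows are independent, and $N_{L-1}(a)\subsetneq N_L(a)$ for some $a$.** For $\rho\ge1$, a node $j$ lies in $N_\rho(a)$ exactly when $N_1(j)$ meets $N_{\rho-1}(a)$. Both balls are therefore unions of twin classes.

Take the submatrix of $\hat A$ whose rows are the representatives in $N_L(a)$ and whose columns are $N_{L-1}(a)$. It has more rows than distinct columns. Hence there are a nonempty set $I\subseteq N_L(a)$ of representatives and numbers $\beta_i\ne0$ with
$$\sum_{i\in I}\beta_i\hat A_{ij}=0\qquad\text{for all }j\in N_{L-1}(a).$$
Only the messages at these nodes $j$ can depend on $z_a$. Let $\omega=(Z,z_a')$, and let $Z'$ be $Z$ with $z_a$ replaced by $z_a'$. We obtain the relation
$$\sum_{i\in I}\beta_i\tilde s_i(Z)-\sum_{i\in I}\beta_i\tilde s_i(Z')=0 .$$

In both cases, a *common shift* is a matrix with rows $(\hat AY)_{i_\alpha}$ for some $Y\in\mathbb R^{n\times K}$. Write $v_i=v(S_i(Z))$ and $v_i'=v(S_i(Z'))$.

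**Lemma A2.** *R1 or R2 certifies $(k,m)$ if the following hold at some $\omega^0$.*

- **(M)** *Near $\omega^0$, $\Theta$ is a $C^1$ submersion into an affine space whose directions include all common shifts.*
- **(V)** *For R1, the $v_i$ with $i\in I$ are nonzero and two of them are independent. For R2, $v_i$ and $v_i'$ are independent for each $i\in I$.*

*Proof.* For R1, label the nodes so that $v_1,v_2$ are independent. Put $y_i=v_i$ for the other $i\in I$, and let $y$ be their sum. Solve $v_1\cdot y_1=1$ and $v_2\cdot y_1=-1-v_2\cdot y$, and put $y_2=-y-y_1$. Then $\sum_iy_i=0$, and $v_i\cdot y_i>0$ for every $i$. So $w_i=y_i/\beta_i$ satisfies (ii). Also $p,q\in\beta^\perp$, so $pe_k^\top$ and $qe_m^\top$ are common shifts.

For R2, solve $\beta_iv_i\cdot w_i=1$ and $\beta_iv_i'\cdot w_i=-1$. Use the same $w_i$ for both terms at node $i$. This gives (ii). The rows of $\hat A$ in $I$ are independent, so $pe_k^\top$ and $qe_m^\top$ are again common shifts. ∎

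**Lemma A3.** *For admissible links, the set of $(x,x')\in\mathbb R^{2K}$ for which $v(x),v(x')$ are independent is open and dense. So is its preimage under any submersion.*

*Proof.* The determinant $\sigma_k'(x_k)\sigma_m'(x_m')-\sigma_m'(x_m)\sigma_k'(x_k')$ is continuous. If it vanished on a box, positivity would force both $\sigma_k'$ and $\sigma_m'$ to be constant on intervals, contrary to admissibility. The last claim holds because submersions are continuous open maps. ∎

#### A.1.3 Proof of Part (1)

No two nodes are at distance $L$, so $N_{L-1}(j)$ is the whole component of $j$. The rank of $\hat A$ equals the number of twin classes, so its range is the space of vectors that are constant on twin classes.

Let $\mathcal V$ be the vector space of Borel maps $g$ that are constant on twin classes and for which $g_i$ depends only on the instruments in the component of $i$. Clearly $\mathcal M_L\subseteq\mathcal V$. Conversely, let $g\in\mathcal V$. The pseudoinverse $\hat A^+$ is block diagonal over components, so $u=\hat A^+g$ is a message. Since $\hat Au=g$, the identity link gives $g\in\mathcal M_L$. ∎

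We also verify the two approximation claims in the main text. Both use the density of one-hidden-layer ReLU networks among continuous functions on a compact set (Leshno et al., 1993).

*Section 3.1.* Give the input layer one block of $d$ channels for each node $a$. With bias $+2$ at $a$ and $-2$ elsewhere, this block equals $z_a+2$ at $a$ and zero elsewhere. Use identity weights and zero biases in layers $1,\dots,L-2$. The aggregated input of layer $L-1$ at node $j$ then has blocks $(\hat A^{L-1})_{ja}(z_a+2)$. The coefficient is positive exactly when $a\in N_{L-1}(j)$. In that layer, devote a group of units to approximating $u_j$, and switch the group off at all other nodes through the biases.

*Section 5.* On disjoint cliques, a nonnegative mixture of ReLU outputs is a nonnegative continuous function of the clique mean. Approximate it using the first hidden layer. Pass that layer forward with identity weights, which is possible because $\hat A$ fixes signals that are constant on cliques. The output ReLU does not increase the error.

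#### A.1.4 Proof of Part (2)

We verify (M) and (V) for each pair $(k,m)$.

**Case (a).** Let $\Psi(\omega)=U(Z)$ for R1, and $\Psi(\omega)=\big(U(Z),(U_j(Z'))_{j\in N_{L-1}(a)}\big)$ for R2. Then $\Theta$ is a linear image of $\Psi$, and (M) holds wherever $\Psi$ is a submersion. The set of $U$ for which some point satisfies both this submersion property and (V) is open in $C^1$. We show that it is dense.

Fix $\omega^0$, with $z_a'\ne z_a$ for R2. Using bump functions, we can make independent small changes to the derivatives of all $U_j$ at $Z$. For R2 we can do the same, independently, at $Z'$ for $j\in N_{L-1}(a)$. Surjectivity of $D\Psi(\omega^0)$ fails on an algebraic subset of these derivatives. This subset is proper: let the derivative of $U_j$ select the first $K$ coordinates of row $j$ at $Z$, and the next $K$ at $Z'$. So an arbitrarily small perturbation makes $\Psi$ a submersion near $\omega^0$.

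For R1, $(S_i(Z),S_{i'}(Z))$ is then a submersion for distinct $i,i'\in I$, because the two rows of $\hat A$ are independent. For R2, $(S_i(Z),S_i(Z'))$ is a submersion for each $i\in I$, because $\hat A_{ij}>0$ for some $j\in N_{L-1}(a)$. By Lemma A3, (V) holds at a nearby point. Intersecting the resulting open dense sets over all pairs proves (a).

**Case (b).** Call a network *regular* if $S$ is affine near $Z=0$ and:

- its derivative maps onto $\{\hat AY:Y\in\mathbb R^{n\times K}\}$;
- $\partial S_i/\partial z_a$ has rank $K$ whenever $\operatorname{dist}(i,a)\le L$.

For a regular network, $\Theta$ is affine near $0$, and the first property gives (M). For R2, one adds the same increment to $Z$ and $Z'$. The pairs of rows used in case (a) are submersions, by the first property for R1 and by the second for R2. Lemma A3 gives (V) at a nearby point.

It remains to show that almost every network is regular. Each hidden preactivation at $Z=0$ is its own bias plus a function of other parameters. So for almost all parameters none vanishes, and $S$ is affine near $0$.

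Fix one of the finitely many patterns of slopes. The derivative of $S$ is then polynomial in $W_1,\dots,W_L$. It suffices to find one choice of weights for which this polynomial matrix has the required ranks. Let each $W_l$ copy the first $K$ channels and vanish elsewhere. The channels decouple, and each has derivative
$$\hat AD_{L-1}\hat A\cdots D_1\hat A$$
with positive diagonal matrices $D_l$. Its $(i,a)$ entry is positive when $\operatorname{dist}(i,a)\le L$. Moreover, $\hat AD_l\hat Ay=0$ implies $y^\top\hat AD_l\hat Ay=0$, and hence $\hat Ay=0$. Thus each $\hat AD_l$ maps the range of $\hat A$ bijectively onto itself, and the product has the same range as $\hat A$. This proves (b).

**Case (c).** In each hidden layer, make all units after the first $K$ constantly one, using zero weights and unit bias. For $j\le K$, let unit $j$ have preactivation $\hat AZ_{\cdot j}+1$ in the first layer, and $\hat A(H_{\cdot j}-H_{\cdot,K+1})+1$ in later hidden layers, where $H$ is the preceding layer. Take $u^j=H^{(L-1)}_{\cdot j}-H^{(L-1)}_{\cdot,K+1}$ and zero output bias. Near $Z=0$, all hidden preactivations are positive and $S_{\cdot j}=\hat A^LZ_{\cdot j}$. This network is regular. Let $t>0$ be small.

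For R1, choose $Z$ of size $O(t)$ such that $S_{\cdot m}=t\hat A\mathbf 1$ and the entries $(S_{ik})_{i\in I}$ are nonzero and take both signs. This is possible because any two of the rows are independent. Every slope vector is $(0,1)$ or $(1,1)$, and both occur.

For R2, let $z_a'=z_a+te_k$. This raises $S_{ik}$ by $t_i=t(\hat A^L)_{ia}>0$. Choose $Z$ of size $O(t)$ with $S_{ik}=-t_i/2$ and $S_{im}=t$ for $i\in I$. Then $v_i=(0,1)$ and $v_i'=(1,1)$.

In both cases (M) and (V) hold. They rest only on strict signs and maximal ranks, which persist under small changes of all parameters. There are finitely many pairs, so (c) follows. ∎

### A.2 Proof of Theorem 2

There are countably many finite graphs, so almost every parameter is regular on all of them. Fix such a parameter.

**A local relation.** Suppose that $\operatorname{dist}(a,a')=2L$, and let $i$ be the midpoint of a shortest path between them. No message coordinate depends on both $z_a$ and $z_{a'}$. Evaluating $\tilde s_i$ at
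$$(z_a,z_{a'}),\quad(z_a',z_{a'}),\quad(z_a,z_{a'}'),\quad(z_a',z_{a'}'),$$
with all other rows shared, therefore gives a relation with $\beta=(1,-1,-1,1)$.

Choose a base point near $0$ with $z_{a'}'=z_{a'}$. Its slope vectors are $v,v',v,v'$. By regularity and Lemma A3, we may take $v,v'$ independent. Solve $v\cdot w=1$ and $v'\cdot w=-1$, and assign $w,w,-w,-w$ to the four terms. Then (ii) holds. Condition (i) holds because $\Theta$ is affine, $\partial S_i/\partial z_{a'}$ has rank $K$, and $z_{a'},z_{a'}'$ can move in opposite directions. Applying Lemma A1 to all pairs gives
$$\mathbb E\,(Gc-\tilde g)_i^2\ge\kappa_1^2c_{(2)}^2. \tag{10}$$

For uniform instruments, the best constant in (10) depends only on the rooted ball of radius $L+1$ around $i$. There are finitely many such balls of degree at most $\Delta$. Passing to Assumption 1 costs a bounded factor, since only the rows in $N_L(i)$ are involved. So $\kappa_1>0$ can be chosen uniformly.

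**Lower bound.** Consider an $L$-separating component. Suppose first that each of its nodes $a$ has a node at distance $2L$. Assign to each $a$ a midpoint $i$. Each $i$ is assigned at most $(\Delta+1)^L$ times, so (10) holds at a fixed share of the component.

Otherwise the component lies in a ball of radius $2L-1$. It is then one of finitely many graphs, and Theorem 1 applies to it with a uniform constant.

In both cases, $\sum_i\mathbb E(Gc-\tilde g)_i^2$ over the component is at least a constant times $c_{(2)}^2$ times its size. Summing over components gives the lower bound.

**Upper bound.** Let $\tilde g=g^1+g^2$ on the non-separating components and $\tilde g=0$ elsewhere. By Appendix A.1.3, $\tilde g\in\mathcal M_L$ with the identity link. Since $G$ is uniformly bounded on graphs of degree at most $\Delta$, we get $\|g^1+g^2-\tilde g\|\le C_\Delta\sqrt\pi$. ∎

### A.3 Proof of Theorem 3

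The next lemma uses the coloring method of Janson (2004), which Chen et al. (2026) also apply to graph networks.

**Lemma A4.** *Let finitely many variables $\xi$ be split into $\chi$ groups, each consisting of mutually independent variables. Suppose that $|\xi|\le B$, $\sum\mathbb E\xi=N\mathcal D$ and $\sum\mathbb E\xi^2\le BN\mathcal D$. Then, with probability at least $1-2e^{-x}$,*
$$\Big|N^{-1}\sum\xi-\mathcal D\Big|\le\mathcal D/2+2B\chi x/N .$$

*Proof.* Let $\eta=1/(2B)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\log\mathbb Ee^{\pm\eta(\xi-\mathbb E\xi)}\le\eta^2\mathbb E\xi^2$. Hölder's inequality across groups and independence within groups give
$$\log\mathbb E\exp\Big(\pm\frac\eta\chi\sum(\xi-\mathbb E\xi)\Big)\le\frac{\eta N\mathcal D}{2\chi}.$$
Markov's inequality finishes the proof. ∎

**Lemma A5** (Tu et al., 2016, Lemma 5.4). *Let $X,\hat X$ be matrices of the same size with $K$ columns. Then*
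$$\|\hat X\hat X^\top-XX^\top\|_F^2\ge2(\sqrt2-1)\,\lambda_{\min}(X^\top X)\min_{O^\top O=\mathbb I_K}\|\hat XO-X\|_F^2 .$$

It also applies to columns in a Hilbert space, by restriction to their span. Below, $C$ depends only on $K,M,\lambda$.

**Part ①: excess risk.** For estimator (3), let $\xi_{it}$ be the squared error of a candidate at $(i,t)$ minus that of $(G,f_t)$. Take $N=nT$ and
$$\mathcal D=T^{-1}\sum_t\|\tilde G\tilde f_t-Gf_t\|^2 .$$

For estimator (4), let $\xi_{ijt}$ be the squared error of a candidate minus that of $(G,\Sigma_T)$. Take $N=n^2T$ and
$$\mathcal D=n^{-2}\sum_{\operatorname{dist}(i,j)>2L}\mathbb E\big(\tilde G_i\Sigma\tilde G_j^\top-G_i\Sigma_TG_j^\top\big)^2 .$$

In both cases $\sum\mathbb E\xi=N\mathcal D$. For (4), this holds because $\mathbb E[r_{it}r_{jt}\mid Z_t]=G_if_tf_t^\top G_j^\top$, the $Z_t$ have the same law, and $\sum_t(f_tf_t^\top-\Sigma_T)=0$. By boundedness, $|\xi|$ is at most $C$ times the difference of the two fitted values. Hence $|\xi|\le C$ and $\sum\mathbb E\xi^2\le CN\mathcal D$.

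Each term shares underlying variables $(z_{at},\epsilon_{at})$ with at most $\nu$ terms for (3), and at most $4\nu n$ terms for (4), itself included. Greedy coloring therefore gives groups as in Lemma A4 with $\chi/N\le4\nu/(nT)$.

The candidates have a net of radius $C/(nT)$ in the supremum norm, with log-size at most $\log\mathcal N+C\tau\log(nT)$. Add to it one comparator, consisting of a $\tilde G$ with $\|\tilde G-G\|\le\varepsilon_{\mathcal F}+1/(nT)$ together with the true $f_t$ or $\Sigma_T$. The comparator has $\mathcal D\le C\delta^2$.

Apply Lemma A4 to all these points with a union bound. Moving from a candidate to its net point changes $\mathcal D$ and $N^{-1}\sum\xi$ by at most $C/(nT)$. The minimizer has no larger loss than the comparator. It therefore satisfies $\mathcal D\le C\delta^2$ with probability at least $1-e^{-\zeta}$.

**Part ②: the span.** We find a matrix $P$ of norm at most $C$ such that
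$$\|\hat GP-G\|\le C\delta. \tag{11}$$

For (3), multiply $\hat G\hat f_t-Gf_t$ by $f_t^\top\Sigma_T^{-1}$ and average over $t$. Cauchy–Schwarz gives (11) with $P=T^{-1}\sum_t\hat f_tf_t^\top\Sigma_T^{-1}$.

For (4), put $X=G\Sigma_T^{1/2}$ and $\hat X=\hat G\hat\Sigma^{1/2}O$, where the orthogonal matrix $O$ minimizes $\|\hat X-X\|$. The Gram matrix of $X$ is at least $\lambda^2\mathbb I$. Let $Z^*$ be an independent copy of $Z$. Lemma A5 gives
$$n^{-2}\sum_{i,j}\mathbb E\big(\hat X_i(Z)\hat X_j(Z^*)^\top-X_i(Z)X_j(Z^*)^\top\big)^2\ge0.8\,\lambda^2\|\hat X-X\|^2 .$$
All rows of $X$ and $\hat X$ have norm at most $M^2$. The pairs within distance $2L$ thus contribute at most
$$4M^4(\nu/n)\|\hat X-X\|^2\le0.4\,\lambda^2\|\hat X-X\|^2.$$
For all other pairs, $N_L(i)$ and $N_L(j)$ are disjoint, so $Z^*$ may be replaced by $Z$. These pairs contribute exactly $\mathcal D$. Hence $\|\hat X-X\|\le C\delta$, and (11) holds with $P=\hat\Sigma^{1/2}O\Sigma_T^{-1/2}$.

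**Part ③: the columns.** Taking $\tilde g=0$ in (6) shows that $\kappa\le\sqrt2M$, so $\delta\le c\kappa$ makes $\delta$ small. For a unit vector $x$,
$$M|Px|\ge\|\hat GPx\|\ge\sqrt\lambda-C\delta\ge\sqrt\lambda/2.$$
Thus $R=P^{-1}$ has singular values in $[1/C,C]$, and $\|\hat G-GR\|\le C\delta$.

Each column of $\hat G$ lies in $\mathcal M_L$. By (6), all entries in a column of $R$ except the largest have size at most $C\delta/\kappa$. Set those entries to zero and call the result $\Pi$. For small $c$, the matrix $\Pi$ is invertible with bounded inverse. It has one nonzero entry per column, so it is monomial. Finally $\|\hat G-G\Pi\|\le C\delta/\kappa$, which gives (8). ∎

### A.4 Proof of Theorem 4

The conditions of Theorem 3 hold for large $n$, and its event has probability at least $1-1/n$. Put $G_0=G(Z_0)$ and $\bar G=\hat G_0\Pi^{-1}$. Conditionally on the training sample, on that event,
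$$\mathbb E\|\bar G-G_0\|_F^2=n\|\hat G\Pi^{-1}-G\|^2\le Cn\delta^2/\kappa^2\to0 .$$
The entries of $\Lambda=G_0^\top G_0/n$ have variance $O(\nu/n)$, so $\Lambda\succeq\lambda\mathbb I/2$ with probability tending to one.

The vector $\Pi\hat f_0$ is the coefficient in the regression of $r_0$ on $\bar G$. Since $\|\bar G\|_F$ and $|\epsilon_0|$ are $O(\sqrt n)$, and $G_0^\top\epsilon_0=O_p(\sqrt n)$,
$$\sqrt n(\Pi\hat f_0-f_0)=\Big(\frac{\bar G^\top\bar G}{n}\Big)^{-1}\frac{\bar G^\top\big(\epsilon_0+(G_0-\bar G)f_0\big)}{\sqrt n}=\Lambda^{-1}\frac{G_0^\top\epsilon_0}{\sqrt n}+o_p(1).$$
The leading term is the scaled error of the regression on the true loadings. Given $Z_0$, it is a sum of independent centered terms of size $O(n^{-1/2})$, with covariance
$$V=\Lambda^{-1}\big(G_0^\top\operatorname{diag}(\operatorname{Var}\epsilon_{i0})G_0/n\big)\Lambda^{-1}.$$
The eigenvalues of $V$ are bounded above and away from zero. After multiplication by $V^{-1/2}$, the Lindeberg theorem gives a standard normal limit.

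Finally, $\max_i|\hat\epsilon_i-\epsilon_{i0}|=o_p(1)$. The conditional law of large numbers then gives $\Pi\hat V\Pi^\top-V=o_p(1)$, and Slutsky's lemma completes the proof. ∎
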